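\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{example}{\par\medskip\noindent{\bf Example.}}{\hfill$\square$\par\medskip}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{Verifying Sequential Consistency for All Parameter Values\\
When Locations Share One Queue per Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache-coherence protocol describes one memory system for each number of
processors, locations and data values, and its designer wants all of them to be
sequentially consistent. We study protocols in which each location is managed by
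an independent copy of a symmetric \emph{line protocol}, executed by any subset
of the processors. The copies interact only by sharing one unbounded FIFO inbox
at each processor. We assume that the protocol is data independent and that one
processor can read the initial value of a location that another writes. We
consider the runs that end with empty inboxes.

We prove that such a protocol is sequentially consistent for all parameter values
if and only if one of finitely many explicit logical clocks serializes every
history of a single location. No order on the writes has to be supplied. If the
line protocol is a finite-state broadcast protocol that can always drain its
pending messages, this yields an algorithm that decides sequential consistency
for all numbers of processors, locations and data values at once. With two
inboxes per processor, the same problem is undecidable.
\end{abstract}

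\section{Introduction}

Programs for a shared-memory multiprocessor are written against a memory model,
which the machine enforces by a cache-coherence protocol. The best known model is
sequential consistency \cite{Lam79}. It asks that the reads and writes of every
run can be merged, without disturbing the order at any processor, so that each
read returns the value last written to its location. A protocol is designed once
for all values of three parameters: the number $n$ of processors, the number $m$
of locations and the number $v$ of data values. Its designer wants to know whether
all of these instances are correct. For general finite-state systems, no
algorithm can check even one instance \cite{AMP96}.

Qadeer \cite{Qad01} showed how to model check a causal, data independent and
symmetric protocol for fixed $n$ and $m$ and all $v$. His method rests on a
\emph{simple witness}, the hypothesis that the writes to each location take
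logical effect in their temporal order. It searches for cycles through $k$
processors and $k$ locations, once for each $k\le\min\{n,m\}$. Bingham et al.\
\cite{BCHQZ04} then treated unbounded $m$ by a conservative abstraction, keeping
$n$ fixed and the witness simple. Two obstacles remain. When $n$ and $m$ both
grow, there are infinitely many cycle lengths to exclude. And when a cycle is
found, the fault may lie with the witness and not with the protocol.

In this paper we remove both obstacles for protocols with the architecture of
Qadeer's running example, a model of the Piranha protocol \cite{BGM00}. Each
location is managed by its own copy of a symmetric line protocol, in which any
subset of the processors may take part. Each processor has one unbounded FIFO
inbox, used by all copies, and the copies interact in no other way. We observe
runs when the inboxes are empty. Such a protocol can return stale values and
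still be sequentially consistent, because a message about one location cannot
overtake a message about another. Its correctness therefore seems to depend on
how many locations work together.

We show that correctness is nevertheless a property of a single location. Let
$f_p(t)$ be the time at which a message put into the inbox of processor $p$ at
time $t$ would come out. For an integer $d$, the \emph{$d$-clock} stamps an event
of $p$ at time $t$ with the iterate $f_p^d(t)$. The $0$-clock is physical time.
The $(-1)$-clock shows when the message now leaving the inbox was sent. If the
same $d$-clock serializes every history of one location, then a standard argument
shows that every instance of the protocol is sequentially consistent.

Our main result, Theorem~\ref{thm:main}, is the converse. Assume that the line
protocol is data independent, and that in some history, of length $c$ say, one
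processor reads the initial value and another writes. \emph{If the protocol is
sequentially consistent for all $n$, $m$ and $v$, then for some $d$ with
$|d|\le c$ the $d$-clock serializes every history of one location.} Thus proof by
logical clocks is complete for this architecture, and there are only $2c+1$
clocks to try. The theorem needs no witness and allows line protocols with
infinitely many states. It remains true if pairs of processors are also joined by
FIFO links shared by all locations.

The proof turns the unboundedness of $n$ and $m$ to our advantage. Spare
locations and processors can force the order of any two events that are far
enough apart in time. Any way of serializing all runs therefore gives each
processor a logical time close to its physical time. Ramsey's theorem lets us
assume that all processors compute this time by the same rule. Data independence
then lets us round the rule to a $d$-clock.

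Each clock can be tested by a safety check on one location with four data values.
For finite-state broadcast protocols that can drain their messages, this check is
decidable for any number of processors. For that class, which covers Qadeer's
example, we obtain a decision procedure for sequential consistency with $n$, $m$
and $v$ all unbounded. We also show that no fixed number of locations can replace
the clock test, and that a second inbox per processor makes the problem
undecidable.

Sections~\ref{sec:systems} to~\ref{sec:sc} give the model, the assumptions and
the specification. Section~\ref{sec:clocks} introduces the clocks and proves them
sound. Sections~\ref{sec:ramsey} and~\ref{sec:integer} prove them complete.
Section~\ref{sec:mc} gives the algorithm and Section~\ref{sec:limits} its limits.
Related work is in Section~\ref{sec:related}, and Section~\ref{sec:conclusions}
concludes.

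\section{Shared-memory systems}
\label{sec:systems}

Let $\N$ be the set of positive integers. Processors are elements of $\N$, and
data values are non-negative integers. Every location initially holds $0$.

We first describe one location. A \emph{step} is a triple $\langle e,D,E\rangle$,
where $D$ and $E$ are finite sets of processors and $e$ is a read
$\langle\mathsf{R},p,k\rangle$, a write $\langle\mathsf{W},p,k\rangle$, or the
label ``internal''. Here $p$ is a processor and $k$ a data value. Steps that read
or write are \emph{memory events}. The step dequeues one message from the inbox
of each processor in $D$, and enqueues one for each processor in $E$. The contents
of messages are part of the protocol's state and need not be shown.

A \emph{history} is a finite sequence of steps together with a finite nonempty
set of \emph{participants} that includes all processors mentioned. For each
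processor $p$, we require as many dequeues as enqueues, with the $i$-th dequeue
at a later step than the $i$-th enqueue. The pair of positions of these two steps
is a \emph{message} of $p$. A \emph{line protocol} is a set $L$ of histories that
is closed under permutations of the processors.

The line protocol $L$ defines the memory systems $S(n,m,v)$. A \emph{run} of
$S(n,m,v)$ is an interleaving of $m$ histories of $L$, one for each location,
such that
\begin{enumerate}
\item all participants are in $\{1,\dots,n\}$ and all data values are in
$\{0,\dots,v\}$, and
\item the messages of each processor, over all locations, are dequeued in the
order in which they are enqueued.
\end{enumerate}
We write $S$ for the set of runs for all $n,m,v\ge1$. A run is \emph{sparse} if
any two of its $m$ histories have at most one participant in common.

Two features of the definition should be noted. First, runs end with empty
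inboxes. No sequence of memory events is lost by this if the system can always
empty its inboxes by internal steps. Second, a processor need not participate in
every location. This is automatic if caches may start without a copy and are left
alone until they ask for one. If a design makes every processor participate
everywhere, its runs form a subset of $S$.

\begin{example}
The following is the protocol of \cite[Figure~1]{Qad01}, seen from one location.
Each participant has a copy that is invalid, shared or exclusive. Initially all
copies are shared and hold $0$, and one participant is the owner. A processor may
read a valid copy and write an exclusive one. When there is an owner $o$, a
\emph{grant} carrying the value of $o$'s copy may be enqueued for a participant
$p$.
\begin{itemize}
\item A shared grant requires $p$'s copy to be invalid. It makes $o$'s copy
shared.
\item An exclusive grant requires $p$'s copy not to be exclusive. It invalidates
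$o$'s copy at once if $o\ne p$. It also enqueues an invalidation for each
participant, other than $o$ and $p$, that has a valid copy and no pending
invalidation.
\end{itemize}
After a grant there is no owner until $p$ dequeues it, installs the new copy and
becomes the owner.

The original protocol also sends an invalidation when one is already pending.
That message always finds the copy invalid, so omitting it loses no sequence of
memory events. In our version, a location has at most two messages in each inbox,
and the message at the head of an inbox can always be dequeued.
\end{example}

\section{Data independence and sharing}
\label{sec:assumptions}

We make two assumptions. The first is data independence \cite{Wol86}, in the form
used in \cite{Qad01}. A history is \emph{unambiguous} if its writes have distinct
nonzero values. A \emph{renaming} is a function $\nu$ on data values with
$\nu(0)=0$. It acts on histories by changing the values of memory events.

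\begin{assumption}[Data independence]
\label{ass:di}
A history is in $L$ iff it equals $\nu(\sigma)$ for some renaming $\nu$ and some
unambiguous $\sigma\in L$.
\end{assumption}

The second assumption says that a location can be used by two processors.

\begin{assumption}[Sharing]
\label{ass:share}
Some history $\gamma\in L$ contains a read of $0$ by one processor, a write by
another processor, and no write of $0$.
\end{assumption}

We fix such a $\gamma$ and let $c$ be its number of steps. The example satisfies
both assumptions with $c=4$: the owner reads, and another processor is sent an
exclusive grant, dequeues it and writes. We do not assume causality, since our
test will check it.

\section{Sequential consistency}
\label{sec:sc}

A total order on the memory events of a history is \emph{serial} if each read
returns the value of the last write before it, or $0$ if there is none.
\emph{Program order} orders the memory events of each processor by their
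positions. A run is \emph{sequentially consistent} if some total order on its
memory events extends program order and is serial on each location.

Let $z$ assign a real number to each memory event of a history. An order
\emph{follows} $z$ if $z$ is nondecreasing along it. The next lemma is a special
case of the test of Gibbons and Korach \cite{GK97} for linearizability of a
register.

\begin{lemma}
\label{lem:patterns}
An unambiguous history has a serial order that follows $z$ iff it contains none
of the following \emph{bad patterns}.
\begin{enumerate}
\item[B1] A read of a nonzero value that is never written.
\item[B2] A write $w$ and a read $r$ of its value with $z(r)<z(w)$.
\item[B3] A write $w$ and a read $r$ of $0$ with $z(w)<z(r)$.
\item[B4] Writes $w,w'$ and a read $r$ of the value of $w$ with
$z(w)<z(w')<z(r)$.
\item[B5] Distinct writes $w,w'$ and reads $r,r'$ of their respective values with
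$z(w)=z(w')<\min\{z(r),z(r')\}$.
\end{enumerate}
Moreover, if a bad pattern is present, no serial order respects all its strict
inequalities.
\end{lemma}

\begin{proof}
The last claim is clear for B1 to B4. In B5 both writes would precede both reads,
so the value of the earlier write would be overwritten before it is read.

Now suppose there is no bad pattern. For a write $w$, let $\hat z(w)$ be the
largest $z(x)$ over the events $x$ with the value of $w$. Sort the writes
lexicographically by $(z(w),\hat z(w))$. List first the reads of $0$, and then
each write followed by the reads of its value, sorting each group of reads by $z$.
Since B1 is absent, this lists all events, and the order is serial. Since B2 and
B3 are absent, it follows $z$ provided that $\hat z(w)\le z(w')$ whenever $w$ is
listed before $w'$. Suppose instead that $z(w)\le z(w')<\hat z(w)$. If
$z(w)<z(w')$ we have B4. If $z(w)=z(w')$, then $\hat z(w')\ge\hat z(w)>z(w')$ and
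we have B5.
\end{proof}

\section{Logical clocks}
\label{sec:clocks}

A \emph{delay function} is an increasing bijection $f:\R\to\R$ with $f(t)>t$ for
all $t$. A \emph{chart} of $f$ is an increasing bijection $h:\R\to\R$ with
$h(s+1)=f(h(s))$ for all $s$. A chart measures time in trips through the inbox.

\begin{lemma}
\label{lem:extend}
\begin{enumerate}
\item Let $G$ be a finite set of pairs $(s,t)$ with $s<t$ that is the graph of a
strictly increasing partial function. Then some delay function $f$ extends $G$.
If $t\ge s+1$ for all pairs, we can have $f(s)\ge s+1$ everywhere.
\item If $f$ is a delay function, every increasing bijection from $[s,s+1]$ onto
$[t,f(t)]$ extends to a chart of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), interpolate linearly and continue with slope $1$ on both sides. If $G$
is empty, take $f(s)=s+1$. For (2), put $h(x+k)=f^k(h(x))$ for $k\in\Z$. This map
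is onto because $f$ is continuous and has no fixed point, so that
$f^k(t)\to\pm\infty$ as $k\to\pm\infty$.
\end{proof}

A \emph{timing} of a history consists of a strictly increasing map $\theta$ from
its positions to $\R$ and a delay function $f_p$ for each participant $p$, such
that $\theta(k)=f_p(\theta(j))$ for every message $(j,k)$ of $p$. Away from these
points $f_p$ is arbitrary. This freedom stands for the traffic of other locations.
For $d\in\Z$, the \emph{$d$-clock} of a memory event $x$ of processor $p$ is
\[
z_d(x)=f_p^{\,d}(\theta(x)).
\]
A history is \emph{$d$-serial} if, for each of its timings, it has a serial order
that follows $z_d$. A line protocol is $d$-serial if all its histories are.

\begin{theorem}
\label{thm:sound}
If all histories of a run are $d$-serial for the same $d$, then the run is
sequentially consistent.
\end{theorem}

\begin{proof}
Time each step by its position in the run. As the inboxes are FIFO, the messages
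of each processor $p$ form a strictly increasing partial function. Extend it to a
delay function $f_p$. This gives a timing of every history of the run. For each
location choose a serial order that follows $z_d$. Sort all memory events by $z_d$,
break ties by location, and break the remaining ties by the chosen orders. The
result is serial on each location. It extends program order because $f_p^{\,d}$
is strictly increasing.
\end{proof}

\begin{example}
The protocol of Section~\ref{sec:systems} is not $0$-serial, since a processor
with a pending invalidation can read an old value. We show that it is
$(-1)$-serial. Consider a message enqueued for $p$ at time $t$. Events of $p$
after its dequeue have clocks above $t$, and those before its dequeue have clocks
below $t$. Also, the clock of any event is less than its time.

Let $t_1<t_2<\cdots$ be the times of the grants. Put $t_0=-\infty$, and let the
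time of a nonexistent grant be $+\infty$. Consider the copy that $p$ obtains from
grant $k$, or its initial copy if $k=0$. Let $t'$ be the time of the first
exclusive grant after $t_k$. At time $t'$, either this copy is invalidated at once
or a message that will invalidate or replace it is enqueued. So all events that
use the copy have clocks in $(t_k,t')$. The copy is written only if grant $k$ is
exclusive, and only before the next grant, so these writes have clocks in
$(t_k,t_{k+1})$. Hence the only writes with clocks in $(t_k,t')$ are those of $p$
to this copy. By induction, grant $k$ carries the value of the last write with
clock below $t_k$, or $0$ if there is none. So clock order is serial. By
Theorem~\ref{thm:sound}, the protocol is sequentially consistent for all $n$, $m$
and $v$.
\end{example}

\section{Ramsey reduction}
\label{sec:ramsey}

Throughout this section, we suppose that Assumption~\ref{ass:share} holds and
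that every sparse run of $S$ is sequentially consistent. We derive a single rule
by which all processors can compute logical time. We first serialize an infinite
collection of histories, then read a logical time off the serialization, and
finally make it uniform.

\subsection{A universal serialization}

The following lemma serves only to keep runs sparse. Write $[B]^k$ for the set of
$k$-element subsets of $B$. We use the product Ramsey theorem
\cite[Section~5.1]{GRS90}: for every $\ell$ and every finite coloring of
$[\N]^{k_1}\times\dots\times[\N]^{k_r}$, there are sets $B_1,\dots,B_r$ of size
$\ell$ such that $[B_1]^{k_1}\times\dots\times[B_r]^{k_r}$ has one color.

\begin{lemma}
\label{lem:index}
Let $(n_\tau)$ be any family of positive integers. There are a set $I$, an
ultrafilter $\U$ on $I$, and sets $T_\tau$ of $n_\tau$-tuples of distinct
elements of $I$, with the following properties.
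\begin{enumerate}
\item If $e\in T_\tau$, $e'\in T_{\tau'}$ and $(\tau,e)\ne(\tau',e')$, then $e$
and $e'$ have at most one element in common.
\item For every $J\in\U$ and every $\tau$, some tuple of $T_\tau$ lies within $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=\prod_\tau[\N]^{n_\tau}$. For $n=n_\tau$, put $(i_1,\dots,i_n)$ in $T_\tau$
if the $i_p$ agree outside coordinate $\tau$ and there is a set
$B=\{b_0<\dots<b_n\}$ such that coordinate $\tau$ of $i_p$ is
$B\setminus\{b_p\}$. Two distinct elements of a tuple determine $\tau$, $B$ and
all other coordinates. This proves (1).

Call $J\subseteq I$ \emph{thin} if, for some $\tau$, no tuple of $T_\tau$ lies
within $J$. Suppose that thin sets $J_1,\dots,J_k$ cover $I$, where $J_j$ contains
no tuple of $T_{\tau_j}$. Fix all coordinates other than $\tau_1,\dots,\tau_k$, and
color each point by a set $J_j$ that contains it. Apply the product Ramsey theorem
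with $\ell>\max_j n_{\tau_j}$. Then one of the sets $J_j$ contains a tuple from
each of $T_{\tau_1},\dots,T_{\tau_k}$, a contradiction. So the complements of thin
sets have the finite intersection property. Any ultrafilter that contains them
satisfies (2).
\end{proof}

A \emph{timed history} $\tau$ is a history of $L$ with participants
$1,\dots,n_\tau$, together with a timing. We apply Lemma~\ref{lem:index} to the
family of all timed histories.

The processors of our infinite collection are called \emph{nodes}, and each has a
delay function. The \emph{main nodes} are all pairs $(f,i)$, where $i\in I$ and
$f$ is the node's delay function. Auxiliary nodes are added below. A
\emph{placement} of a timed history assigns distinct nodes to its participants, so
that the node of $p$ has delay function $f_p$. Each placement will act as a
separate location. We use placements of two kinds.

\emph{Main placements.} For each timed history $\tau$ and each
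$(i_1,\dots,i_n)\in T_\tau$, we take the placement that assigns $(f_p,i_p)$ to $p$.

\emph{Relays.} Let $P\ne Q$ be main nodes with delay functions $f$ and $g$, and
let $t,u$ be reals with $f^c(t)<g^{-c}(u)$. For each such choice we take two
placements of $\gamma$, as follows. Let $a$ and $b$ be the reader and the writer
in Assumption~\ref{ass:share}. By Lemma~\ref{lem:extend}, $\gamma$ has a timing in
which step $j$ has time $j$ and all delay functions satisfy $f_p(s)\ge s+1$. All
steps then lie in the open interval from $\frac12$ to $f_a^c(\frac12)$. Choose a
chart $h_0$ of $f_a$ with $h_0(0)=\frac12$ and a chart $h$ of $f$ with $h(0)=t$,
and put $\varphi=h\circ h_0^{-1}$. Apply $\varphi$ to all times and replace each
$f_p$ by $\varphi\circ f_p\circ\varphi^{-1}$. This gives a first timing, in which
$a$ has delay function $f$ and all steps lie in $(t,f^c(t))$. In the same way,
using $f_b$ and sending $c+\frac12$ to $u$, we get a second timing, in which $b$
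has delay function $g$ and all steps lie in $(g^{-c}(u),u)$.

All steps of the first timing precede all steps of the second. So, by
Lemma~\ref{lem:extend}, a single delay function fits the messages of $b$ in the
first and those of $a$ in the second. We use it for both, and give it to a new
node $Z$. We place the first timing with $a$ at $P$ and $b$ at $Z$, and the second
with $a$ at $Z$ and $b$ at $Q$. Every other participant gets a new node of its own.

Any two placements have at most one node in common. For main placements this is
Lemma~\ref{lem:index}(1). A relay placement has just one main node. It shares an
auxiliary node only with its partner, whose main node is different.

A \emph{mark} is a pair $(P,t)$ of a main node and a real time. An \emph{item} is
a mark or a memory event of a placement. Each item has a node and a time.

\begin{lemma}
\label{lem:order}
There is a total order $\prec$ on the items such that
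\begin{enumerate}
\item $x\prec y$ whenever $x$ and $y$ have the same node and $x$ has a smaller
time, and
\item $\prec$ is serial on the memory events of each placement.
\end{enumerate}
\end{lemma}

\begin{proof}
Each requirement, like each axiom of total orders, concerns finitely many items.
By the compactness theorem of propositional logic, it suffices to treat finitely
many placements and marks.

Sort the steps of these placements by time, breaking ties by a fixed order of the
placements. At a node with delay function $f$, a message enqueued at time $s$ is
dequeued at time $f(s)$ by the same placement. So messages are dequeued in the
order in which they are enqueued. After numbering the nodes and the placements, we
have a sparse run of $S$. It is sequentially consistent, and this gives an order
that satisfies both conditions on memory events. The events of each node appear in
it with nondecreasing times. We insert the marks so as to preserve this property.
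\end{proof}

\subsection{Logical time}

\begin{lemma}
\label{lem:lambda}
There is a real-valued function $\lambda$ on marks with the following properties.
\begin{enumerate}
\item If $\lambda(P,t)<\lambda(Q,u)$, then $(P,t)\prec(Q,u)$.
\item $\lambda(P,t)$ is nondecreasing in $t$.
\item If $P$ has delay function $f$, then $f^{-c}(t)\le\lambda(P,t)\le f^c(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f_P$ for the delay function of $P$. We first show that
\begin{equation}
\label{eq:relay}
f_P^{\,c}(t)<f_Q^{-c}(u)\quad\text{implies}\quad(P,t)\prec(Q,u).
\end{equation}
If $P=Q$, then $t<u$ and Lemma~\ref{lem:order}(1) applies. Otherwise, consider the
two relay placements for $P,Q,t,u$. Let $r_1,r_2$ be their copies of the read in
Assumption~\ref{ass:share}, and $w_1,w_2$ their copies of the write. Since $\gamma$
has no write of $0$, seriality gives $r_1\prec w_1$ and $r_2\prec w_2$.
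Lemma~\ref{lem:order}(1) at $P$, $Z$ and $Q$ completes the chain
\[
(P,t)\prec r_1\prec w_1\prec r_2\prec w_2\prec(Q,u).
\]

Now define
\[
\lambda(P,t)=\inf\{f_Q^{\,c}(u)\mid(P,t)\preceq(Q,u)\}.
\]
The choice $(Q,u)=(P,t)$ gives the upper bound in (3). The lower bound follows
from \eqref{eq:relay} with the two marks exchanged. Finally, $\lambda$ is
nondecreasing along $\prec$, which gives (1) and (2).
\end{proof}

\subsection{A common rule}

The function $\lambda(P,\cdot)$ may depend on $P$ in an arbitrary way. We replace
it by one function $\mu$, which each processor applies in a chart of its own
delay function.

Let $\mu:\R\to\R$ be nondecreasing, with one-sided limits $\mu(s-)$ and $\mu(s+)$.
Consider a history with a timing and a chart $h_p$ of each $f_p$. For a memory
event $x$ of $p$, put
\[
s_x=h_p^{-1}(\theta(x)),\qquad z^-(x)=h_p(\mu(s_x-)),\qquad z^+(x)=h_p(\mu(s_x+)).
\]

\begin{theorem}
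\label{thm:mu}
Suppose that Assumption~\ref{ass:share} holds and every sparse run of $S$ is
sequentially consistent. Then there is a nondecreasing $\mu:\R\to\R$, with
$|\mu(s)-s|\le c$ for all $s$, that has the following property. For every history
of $L$, every timing and every choice of charts, some serial order extends program
order and puts $x$ before $y$ whenever $z^+(x)<z^-(y)$.
\end{theorem}

\begin{proof}
\emph{Construction of $\mu$.}
Let $A\subset\R$ be finite and nonempty. For each strictly increasing
$\alpha:A\to\N$, use Lemma~\ref{lem:extend} to fix a delay function $f_\alpha$ with
$f_\alpha(\alpha(s))=\alpha(s+1)$ whenever $s,s+1\in A$. For $i\in I$, let
\[
C(\alpha,i)=\{(s,t)\in A\times A\mid\lambda((f_\alpha,i),\alpha(s))<\alpha(t)\}.
\]
There are finitely many subsets of $A\times A$. So there is one, $C(\alpha)$, with
$\{i\mid C(\alpha,i)=C(\alpha)\}\in\U$. The maps $\alpha$ correspond to the subsets
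of $\N$ of size $|A|$. By Ramsey's theorem, there are an infinite
$H_A\subseteq\N$ and a relation $C_A$ such that $C(\alpha)=C_A$ for all $\alpha$
with range in $H_A$.

The space of subsets of $\R\times\R$ is compact in the product topology, so the
net $(C_A)$ has a cluster point $C$. That is,
\begin{quote}
($*$)\quad every finite $A_0\subset\R$ is contained in a finite $A$ such that $C_A$
and $C$ agree on $A_0\times A_0$.
\end{quote}
By ($*$) and Lemma~\ref{lem:lambda}(2), if $(s,t)\in C$, $s'\le s$ and $t'\ge t$,
then $(s',t')\in C$. If $A$ contains $s+j$ for all integers $j$ with $|j|\le c$,
then $f_\alpha^{\pm c}(\alpha(s))=\alpha(s\pm c)$. So ($*$) and
Lemma~\ref{lem:lambda}(3) give $(s,s-c)\notin C$, and $(s,t)\in C$ for all $t>s+c$.
Define
\[
\mu(s)=\inf\{t\mid(s,t)\in C\}.
\]
Then $\mu$ is nondecreasing and $|\mu(s)-s|\le c$. Moreover, $(s,t)\in C$ if
$t>\mu(s)$, and $(s,t)\notin C$ if $t<\mu(s)$.

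\emph{Serializing a history.}
Take a history of $L$, a timing $(\theta,(f_p))$ and charts $h_p$. We may assume
that the participants are $1,\dots,n$. Consider each pair of memory events, $x$ of
processor $p$ and $y$ of processor $q$, with $z^+(x)<z^-(y)$. For this pair choose
$s>s_x$, $u<s_y$ and a real $\zeta$ such that
\[
h_p(\mu(s))<\zeta<h_q(\mu(u)).
\]
Then
\begin{equation}
\label{eq:C}
(s,h_p^{-1}(\zeta))\in C\quad\text{and}\quad(u,h_q^{-1}(\zeta))\notin C.
\end{equation}
Let $A_0$ contain the four numbers in \eqref{eq:C} for every such pair, and also
$h_p^{-1}(\theta(j))$ for every participant $p$ and position $j$. Take $A$ as in
($*$). Choose a strictly increasing map $\psi$ from the finite set
$\bigcup_p h_p(A)$ into $H_A$. Let $\alpha_p$ be the restriction of
$\psi\circ h_p$ to $A$, so that $C(\alpha_p)=C_A$.

If $(j,k)$ is a message of $p$, then
$h_p^{-1}(\theta(k))=h_p^{-1}(\theta(j))+1$, and therefore
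$f_{\alpha_p}(\psi(\theta(j)))=\psi(\theta(k))$. So $\psi\circ\theta$ and the
functions $f_{\alpha_p}$ form another timing of the history. Call the resulting
timed history $\tau$. The set
\[
J=\{i\in I\mid C(\alpha_p,i)=C_A\text{ for all }p\}
\]
is in $\U$, so some tuple $(i_1,\dots,i_n)\in T_\tau$ lies within $J$. Consider its
main placement, with nodes $P_p=(f_{\alpha_p},i_p)$. On this placement, $\prec$ is
serial and extends program order. For a pair $x,y$ as above, \eqref{eq:C} and
($*$) give
\[
\lambda(P_p,\alpha_p(s))<\psi(\zeta)\le\lambda(P_q,\alpha_q(u)).
\]
In the placement, $x$ has time $\alpha_p(s_x)<\alpha_p(s)$ and $y$ has time
$\alpha_q(s_y)>\alpha_q(u)$. By Lemmas~\ref{lem:order}(1) and~\ref{lem:lambda}(1),
\[
x\prec(P_p,\alpha_p(s))\prec(P_q,\alpha_q(u))\prec y.
\]
So $\prec$ induces the required order.
\end{proof}

\section{Integer reduction}
\label{sec:integer}

If $\mu(s)=s+d$ for an integer $d$, then $z^-=z^+=z_d$ in every chart. The
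function of Theorem~\ref{thm:mu} need not have this form. However, we are free to
choose the charts, and a bad pattern involves few events. The next lemma shows
that a suitable chart makes $\mu$ imitate a $d$-clock where it matters.

\begin{lemma}
\label{lem:round}
Let $\mu$ be nondecreasing with $|\mu(s)-s|\le c$ for all $s$. There is an integer
$d$, with $|d|\le c$, that has the following property. For every delay function
$f$, all reals $t\le t'$ and every $\varepsilon>0$, there are a chart $h$ of $f$
and continuity points $s,u$ of $\mu$ such that $h(s)=t$, $h(u)=t'$, and
\[
h(\mu(s))<f^d(t)+\varepsilon,\qquad h(\mu(u))>f^d(t')-\varepsilon.
\]
\end{lemma}

\begin{proof}
Since $\mu$ has countably many discontinuities, it is continuous at all points of
some coset $s_0+\Q$. Let $\delta(s)=\mu(s)-s$, and let $\Delta\in[-c,c]$ be the
limit of a subsequence of $\delta(s_0+j)$, $j\in\N$. Put $d=\lceil\Delta\rceil$.
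Choose $\eta>0$ so small that $\beta=d-\Delta+\eta$ satisfies $\beta+\eta<1$.

We claim that for every rational $\rho\ge0$ there is $s\in s_0+\Q$ with
$\delta(s)<\Delta+\eta$ and $\delta(s+\rho)>\Delta-\eta$. Infinitely many $j$
satisfy $|\delta(s_0+j)-\Delta|<\eta$, and this settles $\rho=0$. If $\rho>0$, two
such integers $j<j'$ differ by an integer multiple of $\rho$. So there is a least
$k\ge1$ with $\delta(s_0+j+k\rho)>\Delta-\eta$, and $s=s_0+j+(k-1)\rho$ proves the
claim. With $u=s+\rho$, we have $\mu(s)<s+\eta+d$ and $\mu(u)>u-\beta+d$. Hence
every chart $h$ of $f$ satisfies
\[
h(\mu(s))<f^d(h(s+\eta)),\qquad h(\mu(u))>f^d(h(u-\beta)).
\]
As $f^d$ is continuous, it remains to choose $\rho$ and $h$ so that $h(s)=t$,
$h(u)=t'$, $h(s+\eta)$ is arbitrarily close to $t$, and $h(u-\beta)$ is
arbitrarily close to $t'$. By Lemma~\ref{lem:extend}(2), we may prescribe $h$ to be
any increasing bijection from $[s,s+1]$ onto $[t,f(t)]$. Let $N\ge0$ be the integer
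for which $t''=f^{-N}(t')$ lies in $[t,f(t))$. There are two cases.
\begin{enumerate}
\item $t''=t$. Take $\rho=N$. Since $s<s+\eta<s+1-\beta<s+1$, we can put
$h(s+\eta)$ close to $t$ and $h(s+1-\beta)$ close to $f(t)$. Then $h(u)=t'$, and
$h(u-\beta)=f^{N-1}(h(s+1-\beta))$ is close to $t'$.
\item $t''>t$. Take a rational $\rho$ with $\beta+\eta<\rho-N<1$. Then
\[
s<s+\eta<u-N-\beta<u-N<s+1.
\]
We put $h(u-N)=t''$, with $h(s+\eta)$ close to $t$ and $h(u-N-\beta)$ close to
$t''$. Applying $f^N$ shows that $h(u)=t'$ and that $h(u-\beta)$ is close to $t'$.
\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}
\label{thm:main}
Let $L$ satisfy Assumptions~\ref{ass:di} and~\ref{ass:share}. The following are
equivalent.
\begin{enumerate}
\item For all $n,m,v\ge1$, every run of $S(n,m,v)$ is sequentially consistent.
\item Every sparse run of $S$ is sequentially consistent.
\item $L$ is $d$-serial for some integer $d$ with $|d|\le c$.
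\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2), and (3) implies (1) by Theorem~\ref{thm:sound}. Assume
(2). Take $\mu$ from Theorem~\ref{thm:mu} and $d$ from Lemma~\ref{lem:round}, and
suppose that $L$ is not $d$-serial. A renaming does not change the timings of a
history, and it preserves serial orders. So, by Assumption~\ref{ass:di}, some
unambiguous history of $L$ is not $d$-serial. By Lemma~\ref{lem:patterns}, it has a
timing with a bad pattern for $z_d$. The pattern is not B1, since
Theorem~\ref{thm:mu} provides a serial order.

We choose charts for which the serial order of Theorem~\ref{thm:mu} respects the
strict inequalities of the pattern. This will contradict
Lemma~\ref{lem:patterns}. An inequality between events of one processor is always
respected, because the order extends program order. Let $\varepsilon>0$ be less than
half of every positive difference between clocks in the pattern. An inequality
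$z_d(x)<z_d(y)$ is also respected if
\begin{equation}
\label{eq:approx}
z^+(x)<z_d(x)+\varepsilon\quad\text{and}\quad z^-(y)>z_d(y)-\varepsilon.
\end{equation}
On each processor, Lemma~\ref{lem:round} supplies a chart with the upper bound of
\eqref{eq:approx} at one time $t$ and the lower bound at one time $t'\ge t$.
Processors outside the pattern get arbitrary charts.
\begin{itemize}
\item \emph{B2 and B3.} If the two events are on different processors, take $t=t'$
to be the time of the event on each.
\item \emph{B4.} It suffices to respect the pairs $(w,w')$ and $(w',r)$. On the
processor of $w'$, take $t=t'=\theta(w')$. On any other processor of the pattern,
let $t$ and $t'$ be the times of its first and last event in the pattern. Then each
of the two pairs lies on one processor or satisfies \eqref{eq:approx}.
\item \emph{B5.} The two writes have equal clocks, so they are on different
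processors. On each processor of the pattern, let $t$ be the time of its first event
in the pattern. Let $t'$ be the time of its first read in the pattern, or $t$ if
there is none. A write of the pattern is the first such event on its processor, so
both writes have $z^+<z_d(w)+\varepsilon$. Since $z^-$ is nondecreasing along
program order, both reads have $z^->\min\{z_d(r),z_d(r')\}-\varepsilon$. So both
writes are put before both reads.
\qedhere
\end{itemize}
\end{proof}

Condition (2) extends the theorem to other architectures.

\begin{corollary}
\label{cor:links}
Let $L$ satisfy Assumptions~\ref{ass:di} and~\ref{ass:share}, and let
$S'\subseteq S$ contain all sparse runs. Every run of $S'$ is sequentially
consistent iff $L$ is $d$-serial for some $d$ with $|d|\le c$.
\end{corollary}

For instance, suppose that the participants of a location also communicate over
point-to-point FIFO links, and that all locations share the link between two given
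processors. Sharing the links removes some runs. It removes no sparse run, since
there no link is used by two locations.

\section{Model checking memory systems}
\label{sec:mc}

The definition of a $d$-serial history quantifies over real functions. In this
section we replace them by probes, which are dummy messages that pass $|d|$ times
through an inbox.

A history is \emph{small} if its values are in $\{0,1,2,3\}$, it has no write of
$0$, and each of $1$ and $2$ is written at most once. For small histories, we
restrict the bad patterns as follows: the unwritten value in B1 is $1$, the event
$w$ writes $1$, and the event $w'$ writes $2$.

A \emph{$d$-probing} of a history is obtained as follows. Insert any number of idle
steps, that is, internal steps that touch no inbox. Select at most four memory
events. For each selected event $x$, choose positions $x=x_0,x_1,\dots,x_{|d|}$,
strictly increasing if $d>0$ and strictly decreasing if $d<0$. This sequence is the
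\emph{probe} of $x$. Two consecutive positions of it, with the earlier one first,
form an \emph{arc} of the processor of $x$. For every processor, we require that its
arcs and messages together form the graph of a strictly increasing partial
function. The probing is \emph{bad} if the selected events form a bad pattern for
$z(x)=x_{|d|}$.

\begin{theorem}
\label{thm:probe}
Let $L$ satisfy Assumption~\ref{ass:di}. Then $L$ is $d$-serial iff no small
history of $L$ has a bad $d$-probing.
\end{theorem}

\begin{proof}
Suppose $L$ is not $d$-serial. As before, some unambiguous history has a timing
with a bad pattern for $z_d$. Rename the value of $w$, or the unwritten value in B1,
to $1$. Rename the value of $w'$, if present, to $2$, and all other nonzero values
to $3$. The result is a small history of $L$. Select the events of the pattern. For
a selected event $x$ of $p$, take as its probe the steps at the times
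$f_p^{\,j}(\theta(x))$, for $j$ from $0$ to $d$, inserting an idle step wherever
there is no step at such a time. In terms of times, all arcs and messages of $p$
lie on the graph of $f_p$. So this is a bad $d$-probing.

Conversely, let a small history $\sigma\in L$ have a bad $d$-probing. Time each
step by its position in the probing, and extend the arcs and messages of each
processor to a delay function. This gives a timing of $\sigma$ with
$z_d(x)=x_{|d|}$ for all selected $x$. Write $\sigma=\nu(\sigma')$ with
$\sigma'\in L$ unambiguous. If $\sigma'$ contains B1, it is not $d$-serial.
Otherwise every read of $\sigma'$ returns $0$ or a written value. Then a read of $0$
in $\sigma$ also returns $0$ in $\sigma'$, because no write is renamed to $0$. A read
of $1$ or $2$ in $\sigma$ returns, in $\sigma'$, the value of a write that is renamed
to the same number, and this write is unique. So the pattern is not B1, and it
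occurs in $\sigma'$ too. By Lemma~\ref{lem:patterns}, $\sigma'$ is not $d$-serial.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:probe} reduce sequential consistency to $2c+1$
checks on one location with four values. The number of participants is still
unbounded. We handle it with the standard model of broadcast protocols
\cite{EN98,EFM99,Del00}.

A \emph{broadcast protocol} has finitely many home states, cache states and rules.
A configuration consists of one home state and a cache state for each participant.
Each cache state records how many messages of this location are pending for its
processor, so this number has a bound $b$. In an initial configuration, the home
and any positive number of participants are in their initial states, with no
message pending. A rule does three things at once.
\begin{enumerate}
\item It moves the home from one given state to another.
\item It picks a fixed number of distinct participants in given states and moves
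them to given states.
\item It moves all other participants by a given total function on cache states.
\end{enumerate}
The rule is internal, or is a memory event of a picked participant with a value in
$\{0,1,2,3\}$. For each picked participant, and for each state of the others, it
specifies whether a message is dequeued and whether one is enqueued, in agreement
with the recorded counts.

The broadcast protocol \emph{presents} $L$ if the histories of $L$ with values in
$\{0,1,2,3\}$ are exactly those along paths from an initial configuration to a
configuration without pending messages. It is \emph{draining} if, from every
reachable configuration, internal rules can lead to one without pending messages.
The example of Section~\ref{sec:systems} has such a presentation once we add a
first internal step that picks the owner. Note that $b$ bounds the messages of one
location only. The inboxes of $S$ remain unbounded.

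\begin{theorem}
\label{thm:decide}
There is an algorithm with the following property. Given a draining broadcast
protocol that presents a line protocol satisfying Assumptions~\ref{ass:di}
and~\ref{ass:share}, it decides whether every run of $S(n,m,v)$ is sequentially
consistent for all $n,m,v\ge1$.
\end{theorem}

\begin{proof}
By renaming, some history with values in $\{0,1\}$ satisfies
Assumption~\ref{ass:share}. We find one by enumeration, and so obtain $c$. It
remains to decide, for each $d$ with $|d|\le c$, whether some small history has a bad
$d$-probing.

A finite nondeterministic observer can guess such a probing. It first chooses a
pattern and at most four participants to watch. It blocks any write that would
prevent the history from being small, and it may take idle steps. For each watched
participant it keeps a queue of the pending messages and arcs. Those that begin at
the same step form one entry. Entries leave in order, each as a whole, and at most
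one leaves per step. This enforces exactly the condition on arcs and messages, and
the queue has at most $b+4$ entries. For each probe, the observer counts the arcs up
to $|d|$. It checks that the probe begins at a suitable memory event if $d\ge0$, and
ends at one if $d<0$. It also records the relative order of the positions $x_{|d|}$,
and whether $1$ and $2$ have been written. It accepts when all probes are finished
and the pattern holds.

A bad probing leads the observer to acceptance. Conversely, a path on which it
accepts can be completed to a history by internal rules. This adds no memory event,
and all messages of a watched participant that are still pending were enqueued
after its arcs began. So the completed history has a bad probing.

Put the observer and the watched participants into the home state. The result is
again a broadcast protocol, and we must decide whether an accepting home state is
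reachable for some number of participants. This problem is decidable \cite{EFM99}.
Indeed, on vectors that count the participants in each state, every rule is a
monotone affine map with an upward-closed guard. So the backward search over
upward-closed sets is effective, and it terminates by Dickson's lemma.
\end{proof}

By Corollary~\ref{cor:links}, the same algorithm is correct in the presence of
shared point-to-point links.

\section{Limits of the reduction}
\label{sec:limits}

The protocols of this section have a common form. A history has a reader $a$, which
reads $0$ once, and a writer $b$, which writes an arbitrary value once. Other
participants do nothing. Either memory event may be replaced by an internal step
with the same effect on the inboxes. The home state enforces the order of the
steps. These are draining broadcast protocols that satisfy both assumptions. They
also generate histories with at most one memory event. Those are always serial, and
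we ignore them.

A \emph{chain} of processor $p$ is a sequence of steps, called \emph{ticks}, in
which each tick but the last enqueues a message for $p$ that the next tick dequeues.
In any timing, if tick $0$ has time $t$, then tick $i$ has time $f_p^{\,i}(t)$. We
write $a_i$ and $b_i$ for the ticks of $a$ and $b$. The read is always $a_0$ and the
write is $b_0$.

\subsection{Clocks and locations}

We first show that every integer clock is needed, and that no number of locations
is enough to test all protocols.

\begin{proposition}
\label{prop:limits}
Among draining broadcast protocols that satisfy Assumptions~\ref{ass:di}
and~\ref{ass:share}, there are
\begin{enumerate}
\item for every finite $X\subset\Z$, one that is $d$-serial exactly when $d\in X$,
and
\item for every $M\ge1$, one that is sequentially consistent for all $n$, all $v$
and all $m\le M$, but not for all parameter values.
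\end{enumerate}
\end{proposition}

\begin{proof}
For (1), choose $K\ge1$ with $X\subseteq[-K,K]$. Let $a$ and $b$ each perform a
chain with ticks $-K,\dots,K$. Let $L_X$ allow every interleaving in which $a_i$
precedes $b_i$ for all $i\in X$. If $d\in X$, the read always has the smaller
$d$-clock, so $L_X$ is $d$-serial. If $d\notin X$, give $a_i$ the time $2i$ and $b_i$
the time $2i+\frac12$, except that $b_d$ gets $2d-\frac12$. Taken for all $i\in\Z$,
these times define delay functions by linear interpolation. The interleaving is
allowed, and the write has a smaller $d$-clock than the read. With a nonzero value
written, this is B3.

For (2), take the union of the $M+1$ protocols $L_X$ in which $X$ is
$\{0,\dots,M\}$ with one element removed. Any $M$ of its histories are $d$-serial
for a common $d$, so Theorem~\ref{thm:sound} applies when $m\le M$. The union is
$d$-serial for no $d$. By Theorem~\ref{thm:main}, some run is not sequentially
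consistent.
\end{proof}

\subsection{Two inboxes}

Now give every processor two inboxes. A step may act on both, and each is FIFO on
its own. All other definitions are unchanged. In particular, runs still end with
all inboxes empty.

We use Conway's theorem \cite{Con87}. Given a finite list of positive rationals and
a positive integer $x$, let $F(x)=\phi x$ for the first $\phi$ in the list that makes
this an integer. If there is none, $F(x)$ is undefined. Given the list and $x_0$, it
is undecidable whether the orbit $x_0,F(x_0),F(F(x_0)),\dots$ \emph{halts}, that is,
reaches a number at which $F$ is undefined.

\begin{theorem}
\label{thm:two}
With two inboxes per processor, it is undecidable whether a draining broadcast
protocol that satisfies Assumptions~\ref{ass:di} and~\ref{ass:share} is
sequentially consistent for all $n,m,v\ge1$. This holds even if every location is
written at most once.
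\end{theorem}

\begin{proof}
Take a list and $x_0$ as above, and let $M$ be the product of the denominators.
Whether $F(x)$ is defined, and which $\phi$ applies, depends only on $x$ modulo $M$.

All chains use the first inbox. The reader \emph{receives} $x$ if it performs a
chain $a_0,\dots,a_{x+1}$ and has the message $(a_0,a_{x+1})$ in its second inbox.
The writer \emph{sends} $y$ if it performs a chain $b_0,\dots,b_{y+2}$ and has the
messages $(b_0,b_{y+1})$ and $(b_1,b_{y+2})$ in its second inbox. The protocol has
three kinds of history.
\begin{itemize}
\item \emph{Start.} The reader performs a chain $a_0,a_1$, and the writer sends
$x_0$. The order is $b_0a_0a_1b_1$, followed by the remaining ticks of $b$.
\item \emph{Move$(x)$}, for $F(x)=\phi x$ defined. The reader receives $x$, and the
writer sends $F(x)$. The order begins $a_0b_0a_1b_1$. Write $x=jM+r$ with
$1\le r\le M$. Next come $j$ blocks, each of $M$ ticks of $a$ followed by $\phi M$
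ticks of $b$. The history ends with $r$ ticks of $a$ and $\phi r+1$ ticks of $b$.
\item \emph{Stop$(x)$}, for $F(x)$ undefined. The reader receives $x$, and the writer
only writes. The order is $a_0b_0$, followed by the remaining ticks of $a$.
\end{itemize}
A finite home can enforce these orders by guessing $r$ and guessing when the blocks
end. We show that all runs are sequentially consistent iff the orbit does not halt.

\emph{The orbit halts.} Let it be $x_0,\dots,x_k$. Take processors $p_0,\dots,p_k$
and $q$, and the following locations, each written with the value $1$: Start, with
reader $q$ and writer $p_0$; Move$(x_j)$ for each $j<k$, with reader $p_j$ and writer
$p_{j+1}$; and Stop$(x_k)$, with reader $p_k$ and writer $q$. Thus $p_j$ both sends
and receives $x_j$. Let \emph{round $i$} of $p_j$ consist of its sending tick $i$,
followed at once by its receiving tick $i$ if there is one. Performing the rounds in
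order keeps both inboxes of $p_j$ FIFO.

Schedule round $0$ of $p_0,\dots,p_k$, then the write of $q$, then the two ticks of
$q$ as reader, and then round $1$ of $p_0,\dots,p_k$. Append the remaining rounds of
$p_0$. For $j=0,\dots,k-1$ in turn, insert the remaining rounds of $p_{j+1}$ among
those of $p_j$ as Move$(x_j)$ requires. The result is a run. Every processor writes
before it reads, and in a serial order every read must precede the write to its
location. These constraints form a cycle, so the run is not sequentially consistent.

\emph{The orbit does not halt.} Take any run, and time its steps by their positions.
For each processor $p$, extend the messages of its two inboxes to delay functions
$f_p$ and $g_p$. Call a write \emph{active} if it belongs to Start, or to Move$(x)$
with $x$ in the orbit. The number sent with an active write is in the orbit. For a
memory event $e$ of $p$ at time $t$, define
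\[
\Lambda(e)=\max\bigl(\{t\}\cup\{f_p(t')\mid p\text{ has an active write at a time }t'\le t\}\bigr).
\]
Then $\Lambda$ is nondecreasing along program order, and $\Lambda(e)\le f_p(t)$. We
claim that $\Lambda(a_0)<\Lambda(b_0)$ at every location. Let $t=\theta(a_0)$, and
let $f,g$ be the delay functions of the reader. If $b_0$ is active, then
\[
\Lambda(a_0)\le f(t)=\theta(a_1)<\theta(b_1)\le\Lambda(b_0).
\]
Otherwise the history is Move$(x)$ or Stop$(x)$, with $x$ outside the orbit. Suppose
that $\Lambda(a_0)>t$. Then the reader has an active write at a time $t'$ with
$t'<t<f(t')$, with which it sends some $y$ in the orbit. Applying $g$ to these
inequalities gives
\[
f^{y+1}(t')<f^{x+1}(t)<f^{y+2}(t').
\]
Applying $f^{x+1}$ instead shows that $f^{x+1}(t)$ lies strictly between
$f^{x+1}(t')$ and $f^{x+2}(t')$. Hence $x=y$, a contradiction. So
$\Lambda(a_0)=t<\theta(b_0)\le\Lambda(b_0)$, and the claim holds.

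Sort the memory events by $\Lambda$, breaking ties by time. This order extends
program order and puts each read before the write to its location. So the run is
sequentially consistent.
\end{proof}

\section{Related work}
\label{sec:related}

Earlier methods for sequential consistency can be grouped by the parameters that
they leave unbounded. With all parameters fixed, the general problem is undecidable
\cite{AMP96}. Condon and Hu \cite{CH03} and Bingham, Condon and Hu \cite{BCH03}
obtain decidable classes by bounding the information needed to reorder a run.
Abdulla et al.\ \cite{AAAEG25} treat register machines with fixed threads and
locations and unbounded data. They decide release-acquire consistency and prove
sequential consistency PSPACE-hard.

The closest works are those of Qadeer \cite{Qad01}, for unbounded $v$, and of
Bingham et al.\ \cite{BCHQZ04}, for unbounded $m$ and $v$. Both fix $n$ and assume
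the simple witness. They allow interactions between locations that we exclude, so
our results do not subsume theirs. From \cite{Qad01} we take the example, the form
of data independence, and the idea of exposing a violation by an observer that uses
a few data values. Proofs that cover all three parameters have used manual arguments
\cite{PSCH98}, theorem proving \cite{Aro01}, or serializers and invariants supplied
by the user \cite{HQR99}. Broadcast protocols have been used to verify invariants of
a single location for all $n$ \cite{EN98,EFM99,Del00}. Theorems~\ref{thm:main}
and~\ref{thm:probe} identify the single-location checks that are equivalent to
sequential consistency in our architecture. We know of no earlier decision procedure
with $n$ and $m$ both unbounded for a class that contains correct protocols with
stale reads.

Logical clocks are due to Lamport \cite{Lam78}, and Plakal et al.\ \cite{PSCH98}
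applied them to cache coherence. Theorem~\ref{thm:sound} is an instance of a known
argument, which applies the locality of linearizability \cite{HW90} in logical time;
see Ekstr\"om and Haridi \cite{EH16} and Perrin et al.\ \cite{PPMJ16}. Lev-Ari et
al.\ \cite{LBKS17} give another sufficient condition for composition. What we add is
the converse, together with a finite list of candidate clocks.

Several tools in the proof have precedents. Using additional communication to make
temporal order observable, as our relays do, is central to the work of Filipovi\'c
et al.\ \cite{FORY10}. Naor and Stockmeyer \cite{NS95} use Ramsey's theorem in a
similar way to make local algorithms order-invariant. Bouajjani et al.\
\cite{BEEH15} reduce linearizability to reachability by means of finitely many bad
patterns.

\section{Conclusions}
\label{sec:conclusions}

Our hypotheses have separate roles. The independence of locations and
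Assumption~\ref{ass:share} let spare locations force the order of distant events,
and this produces a logical time. The single inbox lets us describe that time by one
function of one variable. Assumption~\ref{ass:di} confines a violation to four
events, which allows both the rounding to an integer and the finite observer.
Finiteness of the line protocol and draining are needed only for the algorithm.

Some features of real machines, such as bounded inboxes or processors that stall on
a miss, only remove runs. A positive answer remains valid in their presence, but a
negative answer may not. We have treated atomic memory events and finite runs only.
The algorithm inherits the high worst-case cost of analyzing broadcast protocols,
and we have not implemented it. When it rejects, a violating run can be found by
enumeration, but our proof gives no explicit bound on its size.

The lazy caching protocol \cite{ABM93} has two queues per processor and guards that
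involve all locations, so it lies outside our model. Theorem~\ref{thm:two} rules out
an algorithm for arbitrary uses of two queues. It would be useful to know which
restricted uses still admit a finite complete set of clocks.

\end{document}
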